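# Information-limiting correlations can halve, but not limit, the Shannon information of curved population codes for an angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise correlations aligned with the derivative of the tuning curves are called information-limiting, because they cap the linear Fisher information of a population of any size. Mahuas et al. found numerically that, in a pair of Gaussian neurons, they can instead increase the Shannon information. We ask whether they can cap the Shannon information under any noise distribution at all. We consider $N$ neurons that encode a uniform angle through analytic tuning curves. When the mean response traces a simple closed curve of nonzero curvature, the least mutual information compatible with the mean and covariance is asymptotically $\frac14\ln N$ plus an explicit constant, whatever the strength of the correlations. This is half the growth rate of independent Gaussian neurons. For shared noise of any fixed rank with analytic modes, we obtain the exact coefficient of $\ln N$. It vanishes only if, at every stimulus, the shared noise spans the whole response curve. Finally, for Gaussian noise and any response curve that is not straight, we prove that information-limiting correlations are beneficial beyond a strength that does not grow with $N$.

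## I. Introduction

Sensory neurons respond differently to repetitions of a stimulus, and part of this variability is shared between cells. When $N$ neurons have independent noise, their mutual information with a scalar stimulus grows as $\frac12\ln N$ [1]. Whether shared noise can stop this growth has been debated for three decades [2–4].

The accepted answer is due to Moreno-Bote et al. [5]. For tuning curves $\mu(\theta)$, they singled out noise covariances such as

$$\Sigma(\theta)=V_0\mathbb I+\epsilon\,\mu'(\theta)\mu'(\theta)^\top ,\tag{1}$$

for which the linear Fisher information $\mu'^\top\Sigma^{-1}\mu'$ never exceeds $1/\epsilon$. These "differential" or "information-limiting" correlations arise, to first order, from noise in the sensory input [5, 6].

In their study of strong noise correlations, Mahuas et al. [7] used Eq. (1) as a worst case. For two Gaussian neurons, they found numerically that a large $\epsilon$ makes the correlated pair more informative than the shuffled one, and they attributed this to the curvature of the response curve. The effect might be peculiar to pairs. It might also be peculiar to Gaussian noise, whose stimulus-dependent covariance is known to carry information of its own [8, 9]. Since Eq. (1) fixes only two moments, one could expect some other distribution with these moments to have bounded information.

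Here we ask how little Shannon information a population can carry, given its tuning curves and its noise covariance at every stimulus. We first prove the observation of Ref. [7] and extend it to large populations. We then drop the Gaussian assumption and compute the least information allowed by Eq. (1). It diverges with $N$ for simple closed response curves of nonzero curvature. Finally we find its growth rate for general shared noise of finite rank. Throughout, the stimulus is one uniform angle, and tuning curves and noise modes are analytic. Proofs are in Methods.

## II. Results

### Population model

The stimulus $\theta$ is uniform on the circle, and $\langle\cdot\rangle_\theta$ denotes the average over it. Information is in nats. Neuron $i$ has a label $x_i$, such as its preferred angle, and mean response $\mu_i(\theta)=f(\theta,x_i)$. Labels lie in a compact metric space $X$. As $N\to\infty$, their empirical distribution converges weakly to a distribution $\nu$ with support $X$.

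We assume that $f$ is *analytic*, meaning that it extends continuously to $\{|\mathrm{Im}\,\theta|\le\delta\}\times X$ for some $\delta>0$, holomorphically in $\theta$. The *response curve* is $\theta\mapsto f(\theta,\cdot)\in L^2(\nu)$. It fails to be straight exactly when some pair of labels has signal correlation $|\rho_{\rm s}|<1$.

Let $k(\theta)$ be the norm of the component of $f''$ orthogonal to $f'$. We call the curve *regular* if it is injective, with $f'\ne0$ and $k>0$ everywhere. Von Mises tuning curves with uniformly distributed preferred angles give a regular curve, with $k=\|f''\|$.

### Strong information-limiting correlations benefit pairs and large populations

Following Ref. [7], the noise synergy is $\Delta I=I_{\rm dep}-I_{\rm indep}$. Here $I_{\rm dep}$ is the mutual information $I(\theta;r)$ between stimulus and response for Gaussian noise of covariance (1). For $I_{\rm indep}$, the off-diagonal covariances are set to zero.

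**Result 1.** *Suppose the response curve is not straight. There are constants $C$ and $N_0$ such that, for all $N\ge N_0$ and all $\epsilon\ge0$,*

$$\left|I_{\rm dep}-\frac12\ln\left(\frac{N}{1+N\epsilon}+N\epsilon\right)\right|\le C.\tag{2}$$

*Moreover,*

$$\Delta I\ge\tfrac14\ln\epsilon-C\quad(\epsilon\ge1),\qquad \Delta I\le\tfrac12\ln\epsilon+C\quad(N^{-1/2}\le\epsilon\le1).\tag{3}$$

*The first bound in Eq. (3) also holds, with its own $C$, for any fixed population containing a pair with $|\rho_{\rm s}|<1$.*

Strong correlations of this type are therefore beneficial, and weak ones detrimental, in arbitrarily large populations. For small $\epsilon$, Eq. (2) shows the familiar saturation at $N\sim1/\epsilon$. But the plateau ends at $N\sim1/\epsilon^2$, and growth resumes. At fixed $N$, the information is lowest for $\epsilon$ of order $N^{-1/2}$, where it equals $\frac14\ln N+O(1)$.

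### A quarter law for arbitrary noise

We now allow any noise distribution. Define

$$I_{\min}(N)=\inf\big\{I(\theta;r):\ \mathbb E[r|\theta]=\mu(\theta),\ \mathrm{Cov}(r|\theta)=\Sigma(\theta)\ \text{for all }\theta\big\},$$

where $r$ takes values in $\mathbb R^N$.

There is a geometric reason for $I_{\min}$ to diverge. After pooling, Eq. (1) confines the response to within about $N^{-1/2}$ of the tangent line at $\theta$. Because the tangent turns, a given point is that close to it only for a set of stimuli of length $O(N^{-1/4})$. The simplest form of this argument needs no population model.

**Result 2.** *Let $y\in\mathbb R^2$ be any function of the response, let $\hat e_\theta=(\cos\theta,\sin\theta)$, and let $V_{\rm r}=\mathbb E(y\cdot\hat e_\theta-1)^2$. Then*

$$I(\theta;r)\ge\frac14\ln\frac1{8V_{\rm r}}.\tag{4}$$

For example, take $\mu_i=\mu_0+A\cos(\theta-x_i)$ with $N\ge3$ evenly spaced preferred angles. The population vector $y=\frac{2}{NA}\sum_ir_i\hat e_{x_i}$ has mean $\hat e_\theta$, so $V_{\rm r}$ is its radial variance. Differential correlations add only tangential variance, which leaves $V_{\rm r}=2V_0/(NA^2)$. Hence $I\ge\frac14\ln[NA^2/(16V_0)]$ for every $\epsilon$ and every noise distribution.

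The coefficient $1/4$ is exact for every regular curve, and the constant term can be computed too.

**Result 3.** *For a regular response curve and the covariance (1), with any fixed $\epsilon>0$,*

$$I_{\min}(N)=\frac14\left\langle\ln\frac{c_*N\,k(\theta)^2}{V_0}\right\rangle_\theta+o(1),\tag{5}$$

*where*

$$c_*=\frac{\pi^4}{eZ^4}\approx1.67,\qquad Z=\max_{a\in\mathbb R}\int_{-\infty}^{\infty}e^{-(u^2-a)^2}du\approx2.152.$$

The strength $\epsilon$ of the correlations does not appear in Eq. (5). The least information is set by the private noise $V_0$ and by the second derivative of the tuning curves. It is approached by jittering the stimulus on the scale $N^{-1/4}$, with the double-well density that defines $Z$.

### General shared noise

We next ask whether additional modes of shared noise can restore saturation. Consider

$$\Sigma_{ii'}(\theta)=\Sigma_{0,ii'}(\theta)+\sum_{\alpha=1}^q g_\alpha(\theta,x_i)\,g_\alpha(\theta,x_{i'}).\tag{6}$$

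The eigenvalues of $\Sigma_0$ lie in a fixed interval $[V_0,V_1]$ with $V_0>0$, which allows for stimulus-dependent private noise and short-range correlations. The $q$ modes $g_\alpha$ are analytic, and linearly independent in $L^2(\nu)$ at every $\theta$. For $\xi\in\mathbb R^q$ we write $g\xi=\sum_\alpha\xi_\alpha g_\alpha$.

We say that a state $\xi$ of the shared noise *masks the stimulus to order $j$* at $\theta$ if some polynomial path $\xi(t)$, with $\xi(0)=\xi$, satisfies

$$\big\|f(\theta+t)+g(\theta+t)\xi(t)-f(\theta)-g(\theta)\xi\big\|=O(|t|^{j+1}).\tag{7}$$

These states form nested affine subspaces $\mathbb R^q=B_0\supseteq B_1(\theta)\supseteq\cdots$, possibly empty. Set

$$P_j(\theta)=\frac1{1+\mathrm{dist}(0,B_j(\theta))^2},$$

with $P_j=0$ if $B_j$ is empty. This is the largest probability that a centered variable of covariance at most $\mathbb I$ can assign to $B_j$.

**Result 4.** *For the covariance (6),*

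$$\lambda\equiv\lim_{N\to\infty}\frac{I_{\min}(N)}{\ln N}=\frac12\sum_{j=1}^\infty\frac{1-\langle P_j\rangle_\theta}{j(j+1)}.\tag{8}$$

*Furthermore, $\lambda=0$ if and only if $f(\theta)-f(\theta')$ lies in the span of the $g_\alpha(\theta')$ for all $\theta,\theta'$. In that case $I_{\min}(N)$ is bounded.*

There is no intermediate regime. Either the shared noise covers all signal directions at each stimulus, including those of distant stimuli, or every noise distribution yields at least logarithmic growth. The response curve of a von Mises population with uniform preferred angles spans infinitely many dimensions. No covariance of the form (6) can bound its information.

As an example, take differential correlations up to order $m$, with all $\epsilon_l>0$, together with gain fluctuations [10] of variance $\gamma\ge0$:

$$\Sigma=V_0\mathbb I+\gamma\,\mu\mu^\top+\sum_{l=1}^m\epsilon_l\,\mu^{(l)}\mu^{(l)\top}.$$

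If $f,f',\dots,f^{(m+1)}$ are linearly independent at every $\theta$, as in that von Mises population, then

$$\lambda=\frac1{2(m+1)(1+\gamma)}.\tag{9}$$

Differential correlations affect $\lambda$ only through their order, whereas gain fluctuations lower it continuously.

## III. Discussion

The curvature effect noticed by Mahuas et al. [7] is not confined to pairs or to Gaussian noise. The first two moments of a curved code already force its information to grow, at a rate given by Eq. (8).

This does not contradict Ref. [5], whose criterion concerns the linear Fisher information, nor the fact that noise in the input bounds information [6]. A Gaussian input jitter of variance $\epsilon$ gives Eq. (1) only to first order. The next order contains $\frac12\epsilon^2\mu''\mu''^\top$, which matters once $N\sim1/\epsilon^2$, where the plateau of Eq. (2) ends. Result 4 shows that, for von Mises tuning, no finite number of such terms produces saturation.

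Several earlier results are close to ours. The growth of the covariance term of the Gaussian Fisher information [8, 9] anticipates the term $N\epsilon$ in Eq. (2). Yang et al. [11] extended information-limiting correlations to nonlinear statistics of the response. Stein et al. [12] showed that the linear Fisher information is a distribution-free lower bound on the full one, but under Eq. (1) that bound stays below $1/\epsilon$. Gaussian noise is the worst additive noise for a Gaussian signal [13], while the joint covariance of stimulus and response alone gives no lower bound on mutual information [14]. To our knowledge, the minimum under stimulus-conditional moments had not been determined for these codes.

Equation (4) can be tested on recordings. If the information about an angle saturates at $I_\infty$, the radial variance of a normalized population vector cannot fall below $e^{-4I_\infty}/8$, however many neurons are pooled. Saturation thus requires shared noise *orthogonal* to the local signal direction.

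Our lower bounds on $I_{\min}$ apply to all responses, including spike counts. The matching constructions use real-valued responses with rare large fluctuations, so constraints on integrality or higher moments may raise the minimum. We have not treated stimuli of several dimensions, or shared noise of unbounded rank.

## IV. Methods

Constants $c,C>0$ may change between lines and never depend on $N$. Differential entropy is denoted by $h$, and $z$ is a standard Gaussian vector.

### Readouts and standard inequalities

*Readouts.* Fix continuous functions $\phi_1,\dots,\phi_D$ on $X$, orthonormal in $L^2(\nu)$. For large $N$, Gram–Schmidt orthonormalization under the empirical distribution gives functions $\phi_l^N\to\phi_l$. The readout $y_l=N^{-1}\sum_i\phi^N_l(x_i)r_i$ satisfies $I(\theta;r)\ge I(\theta;y)$.

Given $\theta$, it has mean $F_N(\theta)$ and covariance $G_NG_N^\top+O(1/N)$, where $G_N$ contains the readouts of the modes. Under Eq. (1), the covariance is exactly $\sigma^2\mathbb I+\epsilon F_N'F_N'^\top$, with $\sigma^2=V_0/N$. The functions $F_N,G_N$ converge to the coordinates $F,G$ of the projections of $f,g$. Convergence is uniform on a complex strip, so it holds for all derivatives.

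*Variational bound.* Gibbs' inequality, applied to each posterior, gives for any function $T(\theta,y)$ bounded below

$$I(\theta;y)\ge-\mathbb E\,T-\ln\sup_y\langle e^{-T}\rangle_\theta.\tag{10}$$

*Sublevel sets.* If a real function satisfies $|\psi^{(l)}|\ge c$ on an interval, with $l\ge1$, then on that interval [15]

$$\mathrm{length}\{|\psi|\le\delta\}\le C_l(\delta/c)^{1/l}.\tag{11}$$

*Fisher bound.* On the circle, $p(\theta|r)\le\frac1{2\pi}+\frac12\int|\partial_\theta p(\theta|r)|\,d\theta$. Insert this in $I=\mathbb E\ln[2\pi p(\theta|r)]$ and use Jensen's inequality. With $J$ the full Fisher information, we get (see also Ref. [16])

$$I\le\ln\left(1+\pi\sqrt{\langle J\rangle_\theta}\right).\tag{12}$$

### Gaussian noise

Here constants are also independent of $\epsilon$.

*Upper bounds.* We have $J=J_1+\frac12\mathrm{Tr}[(\Sigma^{-1}\Sigma')^2]$, where

$$J_1=\frac{|\mu'|^2}{V_0+\epsilon|\mu'|^2}\le\min\left(\frac1\epsilon,\frac{CN}{1+N\epsilon}\right).$$

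The trace term equals $\epsilon^2[(\mu'^\top\Sigma^{-1}\mu'')^2+J_1\,\mu''^\top\Sigma^{-1}\mu'']$. By Cauchy–Schwarz it is at most $2\epsilon|\mu''|^2/V_0\le CN\epsilon$. The argument of the logarithm in Eq. (2) is at least 1, so Eq. (12) gives the upper bound on $I_{\rm dep}$.

In the shuffled population, put $\psi=\sqrt{\epsilon/V_0}\,\mu_i'$. Neuron $i$ has Fisher information at most $1/\epsilon+2\psi'^2/(1+\psi^2)$. Integration by parts gives

$$\left\langle\frac{\psi'^2}{1+\psi^2}\right\rangle_\theta=-\langle\psi''\arctan\psi\rangle_\theta\le C\sqrt\epsilon .$$

Hence $I_{\rm indep}\le\frac12\ln N+\frac14\ln\epsilon+C$ for $\epsilon\ge1$.

*Lower bounds.* Choose a two-dimensional readout whose limit $F=(F_1,F_2)$ is not straight. The functions $F_1'$, $F_2'$ and $\det(F,F')$ are linearly independent. Otherwise all tangents would be parallel or concurrent, and the analytic curve $F$ would be straight. By compactness and Hurwitz's theorem, their nontrivial linear combinations have a bounded number of zeros on the circle. The same holds for $F_N$, uniformly for large $N$.

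Neither $F_1'$ nor $W=\det(F',F'')$ vanishes identically, so each has a nonzero derivative of some order at every point. By Eq. (11), $\langle\ln|F_{N,1}'|\rangle_\theta$ and $\langle\ln|W_N|\rangle_\theta$ are bounded below uniformly for large $N$.

If a smooth map $\Phi$ is at most $L$-to-one, the change of variables formula gives

$$h(\Phi(U))\ge h(U)+\mathbb E\ln|\det\nabla\Phi|-\ln L.$$

Thus $h(F_{N,1}(\theta))\ge-C$, and

$$I\ge h(F_{N,1})-h(F_{N,1}-y_1)\ge-\tfrac12\ln\mathbb E(y_1-F_{N,1})^2-C.$$

This gives $I_{\rm dep}\ge\frac12\ln[N/(1+N\epsilon)]-C$. It also gives $I_{\rm indep}\ge\frac12\ln N-C$ for $\epsilon\le1$.

For the correlated population, write $y=\Phi(\theta,\xi)+\sigma z$, with $\Phi=F_N+\sqrt\epsilon\,\xi F_N'$ and $\xi$ standard Gaussian. The Jacobian of $\Phi$ has modulus $\epsilon|\xi W_N|$. Preimages of a point $y_0$ satisfy $\det(y_0-F_N,F_N')=0$, so their number is bounded, outside the null set where $F_N'=0$. Therefore $h(y)\ge h(\Phi)\ge\ln\epsilon-C$.

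For $\epsilon\ge1/N$ we have $h(y|\theta)\le\frac12\ln(\epsilon/N)+C$, and so $I_{\rm dep}\ge\frac12\ln(N\epsilon)-C$. For smaller $\epsilon$ this inequality is trivial. Equations (2) and (3) follow. For a fixed population, take $y$ to be the responses of a pair with $|\rho_{\rm s}|<1$. This proves Result 1.

### Lower bounds for arbitrary noise

*Radial variance.* Fix $y$ and let $s=y\cdot\hat e_\theta-1$. For $\delta<1$, the fraction of angles with $|s|\le\delta$ increases with $|y|$ up to $|y|=1+\delta$. Beyond that value it equals $\frac1\pi\int_{1-\delta}^{1+\delta}(|y|^2-x^2)^{-1/2}dx$, which decreases. Its maximum is $\frac2\pi\arctan\sqrt\delta$.

The fraction is therefore at most $\sqrt\delta$ for every $\delta>0$, and

$$\langle e^{-s^2/4V_{\rm r}}\rangle_\theta\le\int_0^\infty e^{-t}(4V_{\rm r}t)^{1/4}dt=(4V_{\rm r})^{1/4}\,\Gamma(5/4).$$

Apply Eq. (10) with $T=s^2/4V_{\rm r}$. Since $4e\,\Gamma(5/4)^4<8$, Result 2 follows.

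*Sharp constant.* Finite-dimensional projections approximate $f$ arbitrarily well in $C^2$. Fix one that is regular. For large $N$ the curves $F_N$ are then regular, and bi-Lipschitz with uniform constants. In this derivation we write $F$ for $F_N$, and $k$ refers to that curve.

Let $\Pi(\theta)$ be the projector orthogonal to $F'$, and define

$$\hat n=\Pi F''/k,\qquad R=\Pi(y-F),\qquad s=\hat n\cdot(y-F).$$

Equation (1) gives $\mathbb Es^2=\sigma^2$ and $\mathbb E|R|^2=(D-1)\sigma^2$. We use Eq. (10) with

$$T=\frac{s^2}{4\sigma^2}+\frac{|R|^2}{\sigma^{7/4}}-\frac12\ln k,\qquad \mathbb ET=\frac14-\frac12\langle\ln k\rangle_\theta+o(1).$$

Fix a small $d>0$. For any $y$, we split $\int e^{-T}d\theta$ into three parts.

(i) Stimuli with $|R|>\sigma^{3/4}$ contribute $O(e^{-\sigma^{-1/4}})$.

(ii) Consider stimuli with $|R|\le\sigma^{3/4}$ and $|y-F|\ge d$. Writing $y-F=\tau F'+R$ gives $\partial_\theta R=-\tau\,\Pi F''+\Pi'R$. For small $\sigma$, it follows that $|\partial_\theta R|\ge c_d(1+|y|)$ at these stimuli. Also $|\partial_\theta^2R|\le C(1+|y|)$ everywhere. Cut the circle into sufficiently short arcs, whose number is independent of $y$ and $N$. On each arc containing such a stimulus, one coordinate of $\partial_\theta R$ stays uniformly away from zero. By Eq. (11), this part contributes $O(\sigma^{3/4})$.

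(iii) Stimuli with $|y-F|<d$ lie in one arc of length $O(d)$. Since $\hat n\cdot F'=0$,

$$\partial_\theta^2s=k+\hat n''\cdot(y-F)\ge k_-\equiv\max_{\rm arc}k-Cd$$

on that arc. Extend $s$ to the real line while keeping $s''\ge k_-$, and let $s_0$ be its minimum. Then $s'^2\ge2k_-(s-s_0)$. Changing variables on each side of the minimum gives

$$\int e^{-s^2/4\sigma^2}d\theta\le\int e^{-(s_0+k_-t^2/2)^2/4\sigma^2}dt\le2Z\sqrt{\sigma/k_-}.$$

Together, the three parts give $\sup_y\langle e^{-T}\rangle_\theta\le[1+O(d)+o(1)]\,Z\sqrt\sigma/\pi$. Insert this in Eq. (10). Let $N\to\infty$, then $d\to0$, then refine the projection. This yields the lower bound in Eq. (5).

### Matching the moments

Our constructions have only approximately the required moments, and the following lemma corrects them. Let $\bar\Sigma\preceq\Sigma$ be the covariance (6) with $\Sigma_0$ replaced by $V_0\mathbb I$.

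**Lemma.** *Let $\tilde r$ be a response and $0<c\le1$. Suppose that, given $\theta$ and uniformly in it, $\bar\Sigma^{-1/2}(\tilde r-\mu)$ differs by $O(N^{-c})$ in root-mean-square Euclidean norm from a centered vector of covariance $\preceq\mathbb I$. Then $I_{\min}(N)\le I(\theta;\tilde r)+o(1)$.*

*Discretization.* Cut the circle into $N^2$ equal cells. Generate $\tilde r$ from a stimulus redrawn uniformly in the cell of $\theta$. By data processing, this does not increase the information.

Within a cell, $\mu$ varies by $O(N^{-3/2})$, and $\bar\Sigma$ by $O(1/N)$ in operator norm. The second moment of $\tilde r$ about $\mu(\theta)$ is thus $\preceq[1+O(N^{-c})]\bar\Sigma$. The bias $b=\mathbb E[\tilde r|\theta]-\mu$ satisfies $bb^\top\preceq O(N^{-2c})\bar\Sigma$, and $\mu+b$ is constant on each cell.

*Mean.* With probability $\beta=(\ln N)^{-2}$, replace $\tilde r$ by $\mu-(\beta^{-1}-1)b+\sqrt{V_0/2}\,z$. The mean is now exactly $\mu$. For large $N$, the covariance $S$ satisfies

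$$S\preceq\left[(1-\beta)\big(1+O(N^{-c})\big)+O(N^{-2c}/\beta)+\beta/2\right]\bar\Sigma\preceq(1-\beta/4)\bar\Sigma.$$

The center of the replacement varies by $o(1)$ within each cell, so the replacement carries at most $2\ln N+o(1)$ nats. Mutual information is convex in the channel, so this step costs $O(\beta\ln N)=o(1)$.

*Covariance.* With probability $\eta$, replace the response by a Gaussian of mean $\mu$ and covariance $[\Sigma-(1-\eta)S]/\eta$. Both moments are now exact. After multiplication by $\sqrt\eta$, this Gaussian has bounded mean and covariance between $\beta\bar\Sigma/4$ and $\Sigma$. At fixed $N$, its information therefore stays bounded as $\eta\to0$, and the cost of this step vanishes. This proves the lemma.

### Attaining the quarter law

Let $a$ attain the maximum defining $Z$, and let $u$ have density $e^{-(u^2-a)^2}/Z$. Stationarity in $a$ gives $\mathbb Eu^2=a$, and integration by parts gives $\mathbb E[4u^2(u^2-a)]=1$. Hence $\mathbb E(u^2-a)^2=\frac14$ and $h(u)=\ln Z+\frac14$.

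Let $\mu_\perp''$ be the component of $\mu''$ orthogonal to $\mu'$, and let $k_N=|\mu''_\perp|/\sqrt N$. Then $k_N\to k$ with all derivatives. Set $w(\theta)=2\sqrt{\sigma/k_N(\theta)}$, so that $w$ and $w'$ are $O(N^{-1/4})$. Define

$$t=\theta+w(\theta)u,\qquad\tilde r=\mu(t)-\tfrac a2\,w(t)^2\mu''(t).$$

Taylor's theorem gives, in Euclidean norm,

$$\tilde r-\mu(\theta)=wu\,\mu'+\tfrac12w^2(u^2-a)\,\mu''+O\big(N^{-1/4}(1+|u|^3)\big).$$

Since $|\Sigma^{-1/2}\mu'|\le\epsilon^{-1/2}$, we obtain in root mean square

$$\Sigma^{-1/2}(\tilde r-\mu)=2(u^2-a)\frac{\mu''_\perp}{|\mu''_\perp|}+O(N^{-1/4}).$$

The lemma therefore applies.

The response depends only on $t$ modulo $2\pi$. Reducing modulo $2\pi$ lowers $h(t|\theta)$ by at most the entropy of the integer nearest to $wu/2\pi$, which tends to zero. Thus

$$I(\theta;\tilde r)\le\ln2\pi-\langle\ln w\rangle_\theta-\ln Z-\tfrac14+o(1).$$

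This equals the right side of Eq. (5), and completes the proof of Result 3.

### General shared noise

Fix an integer $M\ge1$ and set

$$\lambda_M(\theta)=\frac12\sum_{j=1}^M\frac{1-P_j(\theta)}{j(j+1)}.$$

For any random integer $0\le\ell\le M$, a telescoping sum gives

$$\mathbb E\frac1{\ell+1}=\frac1{M+1}+\sum_{j=1}^M\frac{\Pr(\ell<j)}{j(j+1)}.\tag{13}$$

*Optimal states of the shared noise.* One distribution attains all the $P_j$ at once. Let $L_j\subseteq\mathbb R^{1+q}$ be the span of the vectors $(1,\xi)$ with $\xi\in B_j$. Let $v_j$ be the projection of $v_0=(1,0)$ onto $L_j$, so that $|v_j|^2=P_j$. Define $u_j=v_j-v_{j+1}$ for $j<M$, and $u_M=v_M$.

Because the $L_j$ are nested, the vectors $u_j\in L_j$ are orthogonal and sum to $v_0$. The first coordinate of $u_j$ is thus $p_j\equiv|u_j|^2$. When $p_j>0$, we can write $u_j=p_j(1,\zeta_j)$ with $\zeta_j\in B_j$. Orthogonality also gives $\sum_ju_ju_j^\top/|u_j|^2\preceq\mathbb I$, with zero vectors omitted. Therefore

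$$\sum_{l\ge j}p_l=P_j,\qquad\sum_jp_j\zeta_j=0,\qquad\sum_jp_j\zeta_j\zeta_j^\top\preceq\mathbb I.\tag{14}$$

Through Gram matrices, Eq. (7) is a finite linear system for the coefficients of the path, with entries analytic in $\theta$. It can be solved by elimination over meromorphic functions. Outside a finite set $E$ of stimuli, each $p_j$ is then either identically zero or positive. The $P_j$, the $\zeta_j$ and a choice of their masking paths are analytic there, for $j\le M$.

*Upper bound.* Fix a small $\eta>0$. On the open $\eta$-neighborhood of $E$, use $p_0=1$ and $\zeta_0=0$ instead. This divides the circle into finitely many arcs, on which all these functions have bounded derivatives.

Given $\theta$, draw $j$ with probability $p_j(\theta)$. Round $\theta$ to a point $\theta_j$ of the same arc, on a grid of mesh $w_j=N^{-(1/2+\eta)/(j+1)}$. Let $\tilde r$ be the function $f(\theta_j)+g(\theta_j)\zeta_j(\theta_j)$, evaluated at the labels.

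The derivatives that vanish in Eq. (7) vanish at every label, by continuity and the full support of $\nu$. Taylor's theorem along the masking path then gives, for each neuron,

$$\tilde r_i=\mu_i(\theta)+g(\theta,x_i)\,\tilde\zeta+O(w_j^{j+1}),\qquad\tilde\zeta=\zeta_j(\theta)+O(w_j).$$

The remainder has Euclidean norm $O(N^{-\eta})$. The $N\times q$ matrix of modes satisfies $\|\bar\Sigma^{-1/2}g\|\le1$, so the lemma applies by Eq. (14).

The information is at most the entropy of $(j,\theta_j)$, which is at most $\sum_j\langle p_j\rangle_\theta\ln(1/w_j)+C$. By Eq. (13), letting $\eta\to0$,

$$\limsup_{N\to\infty}\frac{I_{\min}}{\ln N}\le\langle\lambda_M\rangle_\theta+\frac1{2(M+1)}.$$

*Lower bound.* Fix $\theta_0\notin E$. Use the readout spanned by the derivatives of $f$ and $g$ of orders $0,\dots,M$ at $\theta_0$. This projection preserves $B_j(\theta_0)$ for $j\le M$. For $\theta$ near $\theta_0$, decompose

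$$y=F_N(\theta)+G_N(\theta)\hat\xi+R(\theta,y),$$

with $R$ orthogonal to the columns of $G_N(\theta)$. Given $\theta$, the vector $\hat\xi$ is centered with covariance $\mathbb I+O(1/N)$, and $\mathbb E|R|^2=O(1/N)$.

Let $\ell$ be the largest $j\le M$ such that $\mathrm{dist}(\hat\xi,B_j(\theta_0))<\eta$. Apply the one-sided Chebyshev inequality in the direction of the point of $B_j(\theta_0)$ nearest the origin. It gives

$$\Pr(\ell\ge j)\le P_j(\theta_0)+O(\eta)+o(1).\tag{15}$$

For $j<M$, define the disjoint events

$$\mathcal E_j=\{\ell=j,\ |\hat\xi|\le1/\eta,\ |R|\le N^{-1/2}/\eta\}.$$

By Markov's inequality, $\Pr(\mathcal E_j)\ge\Pr(\ell=j)-O(\eta^2)$.

Now consider the limiting readout, and the point $y_\xi=F(\theta_0)+G(\theta_0)\xi$. The norm of $R$ is the distance to the affine space $F(\theta)+G(\theta)\mathbb R^q$. Hence $\xi\in B_{j+1}(\theta_0)$ exactly when the first $j+1$ derivatives of $R(\cdot,y_\xi)$ vanish at $\theta_0$. On the compact set

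$$K_j=\{\xi:\ |\xi|\le1/\eta,\ \mathrm{dist}(\xi,B_{j+1}(\theta_0))\ge\eta\},$$

the largest of these derivatives is therefore bounded away from zero.

Take a sufficiently short arc $\mathcal A$ around $\theta_0$, and $N$ large. If $(\theta,y)\in\mathcal E_j$ for some $\theta\in\mathcal A$, then $y$ is close to some $y_\xi$ with $\xi\in K_j$. By continuity, one coordinate of one of the first $j+1$ derivatives of $R(\cdot,y)$ stays uniformly away from zero throughout $\mathcal A$. By Eq. (11), for every $y$,

$$\mathrm{length}\{\theta\in\mathcal A:(\theta,y)\in\mathcal E_j\}\le CN^{-1/(2j+2)}.$$

Condition on $\theta\in\mathcal A$. Under the product of the marginals of $\theta$ and $y$, the event $\mathcal E_j$ then has probability $O(N^{-1/(2j+2)})$. Data processing for relative entropy gives

$$I(\theta;r\,|\,\theta\in\mathcal A)\ge\sum_{j<M}\frac{\Pr(\mathcal E_j)}{2(j+1)}\ln N-C.$$

By Eqs. (13) and (15), the coefficient of $\ln N$ is at least $\lambda_M(\theta_0)-O(\eta)-o(1)$. All these estimates are uniform over response distributions with the prescribed moments.

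Fix a tolerance. For each $\theta_0\notin E$, choose $\eta$, and then arcs short enough, so that the error $O(\eta)$ and the variation of $\lambda_M$ on the arcs are below it. By Vitali's covering theorem, finitely many disjoint arcs of this kind cover all but an arbitrarily small part of the circle. The chain rule gives

$$I(\theta;r)\ge\sum_{\mathcal A}\Pr(\mathcal A)\,I(\theta;r\,|\,\theta\in\mathcal A).$$

Thus $\liminf I_{\min}/\ln N\ge\langle\lambda_M\rangle_\theta$. Letting $M\to\infty$ in both bounds proves Eq. (8).

*Bounded information.* If $\lambda=0$, then for almost every $\theta$ the origin belongs to all the $B_j(\theta)$. The squared distance from $f(\theta)-f(\theta')$ to the span of $g(\theta')$ is analytic in $\theta'$, and vanishes to infinite order at $\theta'=\theta$. It is therefore identically zero. By continuity this holds for every $\theta$.

Conversely, suppose that the span condition holds. Let $\chi_1,\chi_2,\dots$ be a basis of the span of the differences $f(\theta)-f(0)$, which has dimension at most $q$. Each $\chi_l$ is a combination of the $g_\alpha(\theta)$ with coefficients bounded in $\theta$. For a small fixed $\delta>0$, the response

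$$\tilde r_i=\mu_i(\theta)+\delta\sum_lz_l\chi_l(x_i)$$

thus has mean $\mu$ and covariance $\preceq\bar\Sigma$. It is a function of $\kappa(\theta)+\delta z$, where $\kappa(\theta)$ lists the coordinates of $f(\theta)-f(0)$. Its information is bounded independently of $N$. By the lemma so is $I_{\min}$, and $\lambda=0$. This proves Result 4.

*Derivation of Eq. (9).* Expanding $f(\theta)$ about $\theta+t$ shows that $0\in B_m$, so $P_j=1$ for $j\le m$. Any path in Eq. (7) gives a response $\sum_{l=0}^mc_l(t)f^{(l)}(\theta+t)$, whose derivative is

$$c_0'f+\sum_{l=1}^m(c_l'+c_{l-1})f^{(l)}+c_mf^{(m+1)}.$$

If this derivative is $O(t^{m+1})$, linear independence gives successively $c_m=O(t^{m+1})$, $c_{m-1}=O(t^m)$, and so on down to $c_0=O(t)$. All the $c_l(0)$ then vanish.

For $\gamma=0$ this is impossible, since $c_0=1$. For $\gamma>0$ it selects the state of zero gain, which masks the stimulus to every order and lies at distance $\gamma^{-1/2}$ from the origin. In both cases $P_j=\gamma/(1+\gamma)$ for $j>m$, and Eq. (8) reduces to Eq. (9).
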